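# The Price of Not Knowing the Labeler in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning from a labeler whose rates of error and abstention are unknown monotone functions of the distance to the decision boundary. We give an explicit formula for the query complexity in terms of these rates, and an algorithm that attains it up to logarithmic factors without being told them. We also determine how much a learner gains by being told. For $\gamma$-smooth boundaries in $d$ dimensions and accuracy $\epsilon$, the optimal worst-case ratio between the two query complexities is $\epsilon^{-\frac23(1-(d-1)/\gamma)_+}$, up to logarithmic factors. Thus adaptation is essentially free when $\gamma\le d-1$. For thresholds, $N$ queries can become $N^{3/2}$, and this is the worst case. The comparison assumes that the rates level off inside the domain and, for $d>1$, that abstention has no narrow spike at the boundary.

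## 1 Introduction

An active learner chooses which examples to show to a labeler, and tries to find the decision boundary with few questions. Examples near the boundary are hard to judge, so the labeler may answer wrongly or decline to answer. Both behaviors carry information about the boundary. How to extract it depends on the habits of the particular labeler, which the learner rarely knows.

Yan, Chaudhuri and Javidi [16] asked which conditions make learning from such a labeler possible, and how abstentions affect the number of queries. They assumed that abstention is monotone in the distance to the boundary. Their algorithm needs no parameters of the labeler, and they showed that it is nearly optimal for certain labelers with polynomially bounded noise.

Three questions remain. Monotonicity alone gives no query bound in [16], so the cost of learning from a general monotone labeler is unknown. The algorithm uses abstentions only if their rate keeps changing near the boundary, so it may miss other information. Finally, optimality in the worst case over a class does not say whether one algorithm can compete, labeler by labeler, with algorithms designed for each.

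We address all three questions, for abstaining labelers and for ordinary noisy ones.

* **Query complexity.** We bound the cost of our algorithm by an explicit functional of the labeler. A matching lower bound holds around every labeler, even for learners that are given a coarse description of it. A second functional gives the complexity when the description is exact.
* **Distant queries.** Any variation in the abstention rate that is visible on both sides of a threshold locates it with $\tilde O(\epsilon^{-2})$ queries, however noisy the labels are. This includes rates that are flat around the threshold, which [16] describes as uninformative.
* **The price of adaptation.** Our algorithm is within a factor $\epsilon^{-\frac23(1-(d-1)/\gamma)_+}$, times logarithms, of the best algorithm for each labeler. No algorithm has a smaller exponent (Theorem 8).

The algorithm uses the fact that the labeler behaves identically at equal distances on the two sides of the boundary. It picks a level of behavior, finds where that level is crossed on each side, and takes the midpoint. This costs about $\Delta^{-2}$ queries if the behavior changes by $\Delta$ over a distance $\epsilon$ at that level. An informed learner goes directly to the largest $\Delta$. An uninformed learner must search, and a random level falls in a given step with probability proportional to $\Delta$. The complexity therefore involves a sum of *cubes* of the steps. In higher dimensions, one search serves many parts of the boundary.

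### 1.1 Related work

Noisy bisection goes back at least to [2]; see also [9]. Castro and Nowak [3] found minimax rates for smooth boundaries, and we use their interpolation scheme and bump construction. Locatelli, Carpentier and Kpotufe [11] attained those rates without knowing the noise or smoothness exponents. For general classes, see [5, 6]. These results concern the worst case over a noise class.

Abstaining labelers were analyzed in [15, 16], and from a Bayesian viewpoint in [12]. The closest work is [16], from which we take the model and the idea of shrinking an interval by comparing abstention counts. In [13, 17] it is the classifier that abstains.

Estimating the center of an unknown symmetric density is a passive analogue of our problem [14]. Compton and Valiant [4] study when its two-point Hellinger bound is attainable. Dividing a budget among guesses of a signal's strength is a standard device, used for example in [7]. Hiding a local feature in a monotone curve appears in the pricing lower bounds of [10]. Our benchmark for uninformed learners resembles order-oblivious instance optimality [1].

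## 2 Settings

**Notation.** A number is *dyadic* if it is an integer power of two. Put $\varphi(p)=\arcsin\sqrt p$ and $\kappa=(d-1)/\gamma$. The Hellinger distance $h$ is defined by $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Constants $c,C>0$ depend only on $d,K,\gamma$ and, where they are assumed, on $\lambda$ and $C_0$ below. The notation $\tilde O(N)$ hides such constants and powers of $\log(2+N/(\epsilon\delta))$. Throughout, $\epsilon$ is below a small constant.

**Definition.** For $\gamma\ge1$, the class $\Sigma(K,\gamma)$ consists of the functions $[0,1]^{d-1}\to[0,1]$ with $\lfloor\gamma\rfloor$ continuous derivatives whose Taylor polynomial of that degree at any $u$ has error at most $K\|u-v\|^\gamma$ at any $v$.

The true label of $x=(\tilde x,x_d)\in[0,1]^d$ is $\mathbf 1[x_d>g^*(\tilde x)]$, where $g^*\in\Sigma(K,\gamma)$. For $d=1$ the boundary is a threshold $\theta$. Write $t(x)=|x_d-g^*(\tilde x)|$. A *line* is a set of points with $\tilde x$ fixed.

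The learner may query any point, repeatedly. Independently on each query, the labeler abstains with probability $1-q(x)$. Otherwise it returns a label, which is correct with probability $(1+b(x))/2$. We call $b$ its *advantage*. An *instance* is a boundary together with a labeler. The error of an output $\hat g$ is $\|\hat g-g^*\|_1$.

### 2.1 Conditions

The first condition is Condition 1 of [16].

**Condition 1.** On every line, $q$ is a nondecreasing function of $t$, and $b\ge0$.

The second names these functions. It places no restriction on their growth or smoothness.

**Condition 2.** There are nondecreasing $f,\beta:[0,\infty)\to[0,1]$ such that $q=f(t)$ and either

* (bounded model) $b\ge\beta(t)$, or
* (exact model) $b=\beta(t)$.

For some dyadic $\rho\le1/4$, we have $\rho\le g^*\le1-\rho$ and $f$ is constant on $[\rho,\infty)$. In the exact model, so is $\beta$.

The requirement involving $\rho$ makes every change in behavior visible on both sides of the boundary. The bounded model treats noise as [16] does. In the exact model, $f$ and $\beta$ describe the labeler completely. Taking $f\equiv1$ gives labelers that never abstain.

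We call $F=(f,\beta)$ the *profile*, and let $\mathcal P(F)$ be the set of instances satisfying Condition 2 with it. The query complexity $\Lambda(\epsilon,\delta,\mathcal A,F)$ is the least $n$ such that, on each instance in $\mathcal P(F)$, with probability at least $1-\delta$, algorithm $\mathcal A$ stops within $n$ queries and has error at most $\epsilon$. The *informed* complexity is
$$\Lambda^*(\epsilon,F)=\inf_{\mathcal A}\Lambda(\epsilon,1/4,\mathcal A,F).$$
Our algorithm is told which model applies, but not $f$, $\beta$ or $\rho$.

The last condition excludes narrow spikes of abstention. It is used only in lower bounds for $d>1$.

**Condition 3.** There is $\lambda\in(0,1]$ such that, for all $r\le1/8$,
$$\varphi(f(\lambda r))-\varphi(f(0))\le\tfrac12\big(\varphi(f(r))-\varphi(f(0))\big).$$

It holds for power laws and for every $f$ that is constant near $0$.

We summarize the response distribution at a point by one number. Let $p_y(x)$ be the probability of response $y\in\{0,1\}$, and put $\mu=\sqrt{p_1}-\sqrt{p_0}$. The *score* is
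$$S=\varphi(q)\quad\text{(bounded model)},\qquad S=\tfrac13\big(\varphi(q)+|\mu|\big)\quad\text{(exact model)}.$$
Under Condition 2, $S(x)=a(t(x))$ for a nondecreasing function $a$ with values in $[0,\pi/2]$ (Lemma 6).

## 3 Learning one-dimensional thresholds

Fix a dyadic scale $r\le1/8$. Three sources of information can locate the threshold at this scale. The first two are nearby labels and the dip of the score around the threshold:
$$B(r)=f(r)\beta(r)^2,\qquad U(r)=\frac1r\int_0^r(a(r)-a(t))^2\,dt.$$

The third is the variation of the score farther away. For $j\ge1$, *step $j$* is the interval of levels $[a(jr),a((j+1)r)]$. Let $\Delta_j$ be its length, which we call its height, and put $\Delta(r)=\max_j\Delta_j$.

A *shell* is a range of distances $[s,2s]$ with $s$ dyadic, $r\le s\le\rho/2$, and $V_s:=a(2s)-a(s)>0$. It contains $s/r$ steps. Let $Z_s$ be the height of the step containing a uniformly random level in $[a(s),a(2s)]$. Thus
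$$\mathbb EZ_s^2=\frac{\sum_j\Delta_j^3}{\sum_j\Delta_j},$$
with both sums over the steps of the shell. Define
$$\mathcal I(r)=B(r)+U(r)+\max_s\mathbb EZ_s^2,\qquad \mathcal I^*(r)=B(r)+U(r)+\Delta(r)^2,$$
where a maximum over no shells is $0$. Finally, with maxima over dyadic $r\in[\epsilon,1/8]$, put
$$\Gamma(\epsilon)=\max_r\frac1{\mathcal I(r)},\qquad \Gamma^*(\epsilon)=\max_r\frac1{\mathcal I^*(r)}.$$

### 3.1 Algorithm

The following procedures act on one line, whose points we identify with $[0,1]$. They maintain an interval $[L,R]$ containing the threshold, and use a scale $r$ and a precision $J$.

Each occurrence of $\hat S(x)$ or $\hat\mu(x)$ is a fresh plug-in estimate. The $k$-th estimate of the whole run uses $\lceil J^{-2}\ln(24k^2/\delta)\rceil$ queries at $x$.

**Procedure 1 (tests).**

* **TestLabel$(x)$.** Compute $\hat\mu(x)$. If it exceeds $2J$, set $R\gets\min(R,x)$. If it is below $-2J$, set $L\gets\max(L,x)$.
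* **Compare$(x,y)$.** Clip $x$ and $y$ to $[0,1]$. If $\hat S(y)-\hat S(x)>2J$, delete from $[L,R]$ the points closer to $y$ than to $x$.
* **Bisect$(x,y,\ell)$.** While $|x-y|>r$, let $z=(x+y)/2$; set $x\gets z$ if $\hat S(z)\le\ell$, and $y\gets z$ otherwise. Return $(x+y)/2$.

**Procedure 2 (one attempt).**

* **DrawLevel.** Choose dyadic $s'\in[r,1]$ and dyadic $w\in[J,2]$ uniformly. Draw $y$ uniformly from $[L,R+2s']$ and clip it to $[0,1]$. Return $\hat S(y)$ plus a uniform draw from $[-w,w]$.
* **Trial$(\ell)$.**
  1. Put $G=\{L,L+r,L+2r,\dots\}\cap[L,R]$, and draw $z$ uniformly from $[L,R]$.
  2. Run TestLabel$(x)$ for each $x\in G$.
  3. Run Compare$(z,z+2r)$ and Compare$(z,z-2r)$.
  4. For each $x\in G$, put $u=\text{Bisect}(x,1,\ell)$ and $v=\text{Bisect}(x,0,\ell)$. Run Compare$(v+\frac32r,u+\frac32r)$ and Compare$(u-\frac32r,v-\frac32r)$.

A line is *finished* when $R-L\le6r$. We state the next procedure for several lines, as Section 4 requires.

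**Procedure 3 (Refine).** For $T=1,2,4,\dots$ and each dyadic $J\le1$ with $TJ^2\ge1$, discard any stored level and repeat the following $TJ^2$ times:

1. Select the first unfinished line.
2. If no level is stored, store $\ell=\text{DrawLevel}$.
3. Run Trial$(\ell)$. If the line remains unfinished, discard $\ell$.

As soon as all lines are finished, return the midpoints of their intervals.

**Algorithm 1.** Start with $\hat\theta=1/2$. For $r=1/8,1/16,\dots$, replace $\hat\theta$ by the result of Refine on $[\hat\theta-6r,\hat\theta+6r]\cap[0,1]$. Output $\hat\theta$ after the first round with $3r\le\epsilon$.

### 3.2 Analysis

A bad level can waste queries, but it cannot make a test draw a wrong conclusion.

**Theorem 1.** Assume Condition 1, and in the exact model also Condition 2. The probability that Algorithm 1 stops with $|\hat\theta-\theta|>\epsilon$ is at most $\delta/2$.

**Theorem 2.** For every profile $F$,
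$$\Lambda(\epsilon,\delta,\text{Algorithm 1},F)=\tilde O(\Gamma(\epsilon/6)),\qquad \Lambda^*(\epsilon,F)=\tilde O(\Gamma^*(\epsilon/6)).$$

### 3.3 Lower bounds

The first bound applies to learners that know the profile.

**Theorem 3.** For every $F$ and $\mathcal A$, we have $\Lambda(\epsilon,1/3,\mathcal A,F)\ge c\,\Gamma^*(32\epsilon)$.

The second applies to learners that know the profile coarsely, but not where its steep parts lie within each shell.

**Definition.** A profile $F'$ is *sharper than $F$ at scale $r$* if:

* it agrees with $F$ on $[0,r]$ and at every dyadic distance, and in the bounded model $\beta'=\beta$;
* in every shell, $\Pr(Z'_s\ge z)\ge\Pr(Z_s\ge z)$ for all $z$.

Such a profile has at least as large a value of $\mathcal I(r)$.

**Theorem 4.** For every $F$, every dyadic $r\in[32\epsilon,1/8]$ and every $\mathcal A$, some $F'$ sharper than $F$ at scale $r$ satisfies
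$$\Lambda(\epsilon,1/4,\mathcal A,F')\ge c/\mathcal I(r),$$
where $\mathcal I$ is computed from $F$.

Hence, on any family of profiles closed under sharpening, the minimax complexity lies between $c\sup\Gamma(32\epsilon)$ and $\tilde O(\sup\Gamma(\epsilon/6))$. Algorithm 1 attains the upper bound on all such families at once.

The constants multiplying $\epsilon$ change $\Gamma$ and $\Gamma^*$ only by constant factors in the exact model. The same holds in the bounded model if $\beta(2t)\le C_0\beta(t)$ for all $t$ (Lemma 10).

**Theorem 5.** For every profile,
$$\Gamma^*(\epsilon)\le\Gamma(\epsilon)\le\min\{C\,\Gamma^*(\epsilon)^{3/2},\ \epsilon^{-2/3}\,\Gamma^*(\epsilon)\}.$$
Conversely, in either model, for every $\epsilon$ and $\mathcal A$ there is a profile $F$ with
$$\Lambda^*(\epsilon,F)=\tilde O(\epsilon^{-4/3}),\qquad \Lambda(\epsilon,1/4,\mathcal A,F)\ge c\,\epsilon^{-2}.$$

### 3.4 Remarks

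*When learning is possible.* Suppose $a$ is not constant on $(0,\infty)$, so that $V_s>0$ for some dyadic $s$. For $r\le s$ we have $\mathbb EZ_s^2\ge(V_sr/s)^2$. For $r>s$ we have $U(r)\ge sV_s^2/r$. Thus $\tilde O(\epsilon^{-2})$ queries suffice, with a constant depending on $F$. A jump of $a$ at any positive distance gives a polylogarithmic bound.

If $a$ is constant on $(0,\infty)$, then $\mathcal I=\mathcal I^*=B$. So $\mathcal P(F)$ is learnable to every accuracy exactly when $a$ is nonconstant on $(0,\infty)$ or $f\beta$ is positive there.

*Earlier bounds.* The analysis of the terms $B$ and $U$ does not use $\rho$. The term $B$ gives the label-based bound of [16]. Their growth condition $f(2r/3)\le(1-c)f(r)$ gives $U(r)\ge c'f(r)$, and hence their abstention-based bound. Both are recovered up to the constant inside $f$.

For $f(t)=\min(t,1/4)^\alpha$ in the bounded model, both $\mathcal I(r)$ and $\mathcal I^*(r)$ have order $r^{\min(\alpha,2)}$, whatever $\beta$ is. The restriction $\alpha\le2$ in the lower bound $\epsilon^{-\alpha}$ of [16] is therefore necessary for interior thresholds.

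## 4 The multidimensional case

At scale $r$ a smooth boundary has about $D(r)=r^{-\kappa}$ degrees of freedom. A steep level has to be found once, and is then used $D(r)$ times. Accordingly, define
$$W_s(r)=\min_{J\ge0}\Big\{\frac{J^2}{D(r)}+\mathbb E\big[Z_s^2\,\mathbf 1[Z_s>J]\big]\Big\},$$
$$\mathcal I(r)=\frac{B(r)+U(r)}{D(r)}+\max_sW_s(r),\qquad \mathcal I^*(r)=\frac{B(r)+U(r)+\Delta(r)^2}{D(r)}.$$
Define $\Gamma$ and $\Gamma^*$ from these as before. For $d=1$ we have $D=1$ and $W_s=\mathbb EZ_s^2$, so the definitions agree with Section 3.

### 4.1 Lower bounds

**Theorem 6.** Let $d>1$ and let $F$ satisfy Condition 3. Then Theorems 3 and 4 hold with $32$ replaced by a constant $C$.

### 4.2 Algorithm and analysis

At scale $r$, divide $[0,1]^{d-1}$ into cubes of side $1/M$, where $M=\lceil r^{-1/\gamma}\rceil$. Give each cube an equally spaced grid with $\lfloor\gamma\rfloor+1$ points per axis. This defines at most $CD(r)$ lines. Let $A_0$ be the norm of tensor-product Lagrange interpolation on one such grid, as an operator for the sup norm. Put $A=3A_0+(1+A_0)Kd^{\gamma/2}$.

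**Algorithm 2.** Start with $\hat g\equiv1/2$. For $r=1/8,1/16,\dots$:

1. Give each grid line the interval $[\hat g(\tilde x)-2Ar,\hat g(\tilde x)+2Ar]\cap[0,1]$.
2. Run Refine on all these lines together.
3. Replace $\hat g$ by the piecewise interpolant of the returned values. Output it if $Ar\le\epsilon$.

For $d=1$ we take a single line and $A=3$, which gives Algorithm 1.

**Theorem 7.** Theorems 1 and 2 hold for Algorithm 2, with $\epsilon/6$ replaced by $\epsilon/(2A)$. The error guarantee holds in the sup norm.

Combining the bounds gives the price of not knowing the labeler.

**Theorem 8.** Let $d\ge1$. Consider profiles that satisfy Condition 3 if $d>1$ and, in the bounded model, $\beta(2t)\le C_0\beta(t)$ for all $t$. For every such $F$,
$$\Lambda(\epsilon,\delta,\text{Algorithm 2},F)=\tilde O\Big(\epsilon^{-\frac23(1-\kappa)_+}\,\Lambda^*(\epsilon,F)\Big).$$
The exponent is optimal. If $\kappa<1$, then for every $\epsilon$ and $\mathcal A$ there is such an $F$ (with $\lambda=1$ and $C_0=2$) for which
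$$\Lambda^*(\epsilon,F)=\tilde O\big(\epsilon^{-(4+5\kappa)/3}\big),\qquad \Lambda(\epsilon,1/4,\mathcal A,F)\ge c\,\epsilon^{-2-\kappa}.$$
In the exact model, this labeler can be chosen never to abstain.

We have not determined the logarithmic factors. For $d>1$, we also leave open the complexity when Condition 3 fails or when the profile varies between lines.

## A Proof of query complexities

The proofs treat all $d\ge1$ and both models together. We omit the argument $r$ when it is fixed.

### A.1 Properties of the tests

Call an estimate *accurate* if $|\hat S-S|\le J$ and $|\hat\mu-\mu|\le2J$.

**Lemma 1.** With probability at least $1-\delta/2$, all estimates are accurate. Under the assumptions of Theorem 1, a test using accurate estimates never deletes the threshold of its line.

*Proof.* Apply Lemma 5 to $q,p_0,p_1$, conditionally on the past. For the $k$-th estimate, all three values of $\varphi$ are estimated within $J$, except with probability $\delta/(4k^2)$. Since $|\sqrt p-\sqrt{p'}|\le|\varphi(p)-\varphi(p')|$, the estimate is then accurate. Sum over $k$.

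If $\hat\mu(x)>2J$, then $p_1(x)>p_0(x)$, so the true label of $x$ is $1$. The other case is symmetric. If Compare$(x,y)$ makes a deletion, then $S(y)>S(x)$, so the threshold is closer to $x$. ∎

From now on we analyze the *ideal run*, in which inaccurate estimates are replaced by true values. It coincides with the real run with probability at least $1-\delta/2$.

Assume Condition 2. Call a level *good* if it lies in the middle half of a step of height at least $8J$. Let $Z_0=a(r)-a(\tau)$ with $\tau$ uniform on $[0,r]$, so that $\mathbb EZ_0^2=U$.

**Lemma 2.** Suppose a line has threshold $\theta\in[L,R]$ and $6r<R-L\le4Ar$. Then Trial$(\ell)$ finishes it:

(a) always, if $\sqrt B\ge8J$;

(b) with probability at least $\Pr(Z_0\ge8J)/(4A)$;

(c) always, if $\ell$ is good.

*Proof.* We show that $R\le\theta+3r$ afterwards. The argument for $L\ge\theta-3r$ is symmetric. We may assume that initially $R>\theta+3r$.

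(a) Some $x\in G$ lies in $[\theta+r,\theta+2r]$. By Lemma 6, $\mu(x)\ge\sqrt{B/2}>4J$. So TestLabel makes $R\le x$.

(b) The interval contains $[\theta,\theta+r]$ or $[\theta-r,\theta]$. Hence, with the stated probability, $|z-\theta|\le r$ and $S(z)\le a(r)-8J$. This one event serves for both endpoints. On it, $z+2r\in[\theta+r,1]$ has score at least $a(r)$. So Compare makes $R\le z+r\le\theta+2r$.

(c) Let the step containing $\ell$ be $[a(t),a(t+r)]$, where $r\le t\le\rho-r$. Then
$$a(t)+2J\le\ell\le a(t+r)-2J.$$
A point with $\hat S\le\ell$ is therefore at distance less than $t+r$ from $\theta$. A point with $\hat S>\ell$ is at distance greater than $t$.

Some point of $G$ is within $r$ of $\theta$. Started from it, the rightward bisection maintains $\theta-t\le x<\theta+t+r$ and $y>\theta+t$. By this and its mirror image,
$$u-\theta,\ \ \theta-v\ \in\ (t-\tfrac12r,\ t+\tfrac32r).$$
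Thus $v+\frac32r$ is within $t$ of $\theta$. Also, $u+\frac32r$ is at least $\theta+t+r$, even after clipping. Their scores differ by at least $8J$, so Compare makes
$$R\le\tfrac12(u+v)+\tfrac32r\le\theta+\tfrac52r.\qquad∎$$

**Lemma 3.** Suppose Refine receives $m\le CD$ lines, each with an interval of length at most $4Ar$ containing its threshold. With probability at least $1-\delta'$, it returns after $\tilde O(1/\mathcal I)$ queries, where powers of $\log(1/\delta')$ are also hidden.

*Proof.* A repetition uses $O(\log(1/r))$ estimates. The total cost through a given $T$ is therefore $\tilde O(T)$. Intervals only shrink, so it suffices to find one pair $(T,J)$ with $T=\tilde O(1/\mathcal I)$ whose repetitions finish all remaining lines. One of the three terms of $\mathcal I$ is at least $\mathcal I/3$.

*The term $B/D$.* Take dyadic $J\in(\sqrt B/16,\sqrt B/8]$. By Lemma 2(a), $m$ repetitions suffice. So $T=O(D/B)$ suffices.

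*The term $U/D$.* We have $\mathbb E[Z_0^2\mathbf 1[Z_0>\sqrt{U/2}]]\ge U/2$. Lemma 8 gives a dyadic $J\le1/4$ for which $p=\Pr(Z_0\ge8J)$ satisfies $1/(J^2p)=\tilde O(1/U)$. By Lemma 2(b), with probability at least $1-\delta'$, each line needs at most $\lceil4Ap^{-1}\ln(m/\delta')\rceil$ repetitions. So $T=\tilde O(D/U)$ suffices.

*A term $W=W_s$.* Put $z_0=\sqrt{DW/2}$. The definition of $W$ gives $\mathbb E[Z_s^2\mathbf 1[Z_s>z_0]]\ge W/2$. Lemma 8 gives a dyadic $J\le1/4$ for which $p=\Pr(Z_s\ge8J)$ satisfies
$$\frac D{J^2}=O(1/W),\qquad \frac1{J^2p}=\tilde O(1/W).\tag{1}$$
In particular $8J\le V_s$.

Consider a call of DrawLevel. With probability at least $c/(\log(1/r)\log(1/J))$, it chooses $s'=s$ and the least dyadic $w\ge V_s+J$. This $w$ is at most $\min(2,9V_s/4)$. With conditional probability at least $1/(4A+2)$, it then draws $y\in[\theta+s,\theta+2s]$.

In that event, $[\hat S(y)-w,\hat S(y)+w]$ contains $[a(s),a(2s)]$. The good levels in the latter interval have measure $pV_s/2$. So, conditionally on the past, each new level is good with probability at least
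$$p'=\frac{cp}{\log(1/r)\log(1/J)}.$$

By Lemma 2(c), no repetition discards a good level. Each repetition either finishes a line or discards a level. With probability at least $1-\delta'$, therefore, $m+\lceil\ln(1/\delta')/p'\rceil$ repetitions suffice. By (1), $T=\tilde O(1/W)$ suffices. ∎

### A.2 The upper bounds

*Proof of Theorems 1, 2 and 7.* We claim that in the ideal run, $\|\hat g-g^*\|_\infty\le2Ar$ at the start of round $r$. This holds initially because $A\ge3$.

If it holds at the start of a round, the intervals contain their thresholds. By Lemma 1, the returned values have error at most $3r$. For $d=1$ this is $Ar$. For $d>1$, on each cube $g^*$ is within $K(\sqrt d/M)^\gamma$ of a polynomial that interpolation reproduces. The new error is therefore at most
$$3rA_0+(1+A_0)K(\sqrt d/M)^\gamma\le Ar.$$
This proves the claim, and with it the error guarantee.

There are $O(\log(1/\epsilon))$ rounds, each with $r\ge\epsilon/(2A)$. Apply Lemma 3, dividing a failure probability of $\delta/2$ among them. This gives the bound $\tilde O(\Gamma(\epsilon/(2A)))$.

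A learner that knows $F$ can replace DrawLevel by the midpoint of a highest step. This level is good for dyadic $J\in(\Delta/16,\Delta/8]$. The last case of Lemma 3 then costs $\tilde O(D/\Delta^2)$, which proves the bound on $\Lambda^*$. ∎

## B Proof of lower bounds

Fix a dyadic $r\le1/8$. We use only boundaries with $|g-1/2|\le r/8$. Write
$$t=|x_d-g(\tilde x)|,\qquad t_0=|x_d-1/2|,\qquad t_1=\max(t_0,r).$$
Call $\{t_0<r/2\}$ the *window*. Outside it, all these boundaries give the same true label.

Let $L_g$ be the labeler with $q=f(t)$ and $b=\beta(t)$, with one exception. In the bounded model, outside the window, set $b=\beta(t_0+r/8)\ge\beta(t)$. Then $(g,L_g)\in\mathcal P(F)$ whenever $g\in\Sigma(K,\gamma)$.

Let $L_0$ be a reference labeler that responds with probability $f(t_1)$. Inside the window its labels are fair coins. Outside, its advantage is $\beta(t_0+r/8)$ in the bounded model and $\beta(t_1)$ in the exact model.

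**Lemma 4.** At every $x$,
$$h(L_g(x),L_0(x))\le\sqrt B+3\,(a(r)-a(t))_++6\Delta.$$

*Proof.* We use Lemma 6. Inside the window, $t\le r=t_1$. Changing the advantage to $0$ moves the response law by at most $\sqrt B$. Changing the response probability to $f(r)$ then moves it by at most $3(a(r)-a(t))$.

Outside the window, the distance is at most $3|a(t)-a(t_1)|$. The numbers $\max(t,r)$ and $t_1$ are at least $r$ and differ by at most $r/8$. So their values of $a$ differ by at most $2\Delta$. ∎

### B.1 Learners that know the profile

We prove the following statement, which implies Theorem 3 and its part of Theorem 6.

> $(\ast)$ Let $r\ge C\epsilon$, with $C=32$ if $d=1$. An algorithm that makes at most $n$ queries, and succeeds with probability at least $2/3$ throughout $\mathcal P(F)$, has $n\ge c/\mathcal I^*(r)$.

For $d>1$, Condition 3 is used only at the given $r$.

*The one-dimensional case.* Draw $\theta$ uniformly from $[1/2-r/8,1/2+r/8]$. For every fixed $x$,
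$$\mathbb E_\theta\,(a(r)-a(|x-\theta|))_+^2\le\frac8r\int_0^r(a(r)-a(t))^2\,dt=8U.$$
Lemma 4 gives $\mathbb E_\theta\,h^2(L_\theta(x),L_0(x))\le C\mathcal I^*$.

Queries made against $L_0$ are independent of $\theta$. By Lemma 7 and Jensen's inequality, the transcripts against $L_\theta$ and $L_0$ have average total variation distance at most $C\sqrt{n\mathcal I^*}$. Against $L_0$, the output is within $\epsilon$ of $\theta$ with probability at most $8\epsilon/r\le1/4$. Hence $2/3\le1/4+C\sqrt{n\mathcal I^*}$. ∎

*The $d$-dimensional case.* Put $e=\varphi(f(r))-\varphi(f(0))$. Condition 3 gives $a(r)-a(t)\ge e/6$ for $t\le\lambda r$, so $U\ge\lambda e^2/36$. Also $a(r)-a(0)\le e+\sqrt B$. By Lemma 4 and the triangle inequality, any two of our labelers satisfy
$$h^2(L_g(x),L_{g'}(x))\le C(B+U+\Delta^2)=CD\,\mathcal I^*.\tag{2}$$

Fix a nonzero smooth function $\Phi$, with $0\le\Phi\le1$, supported in $(0,1)^{d-1}$. Put $M=\lceil r^{-1/\gamma}\rceil$ and $m=M^{d-1}\ge D$. For $\omega\in\{0,1\}^m$, indexed by $j\in\{0,\dots,M-1\}^{d-1}$, define
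$$g_\omega(\tilde x)=\tfrac12+\eta r\sum_j\omega_j\,\Phi(M\tilde x-j).$$

Derivatives of order $i\ge1$ are $O(\eta rM^i)$, and $rM^\gamma\le2^\gamma$. The Taylor remainder at distance $z$ is therefore $O(\eta z^\gamma)$. For $z\le1/M$ this follows from the next derivative, and for $z>1/M$ by bounding each term. So $g_\omega\in\Sigma(K,\gamma)$ for a small constant $\eta\le1/8$.

Flipping $\omega_j$ changes the labeler only over cube $j$. Let $n_j$ count the queries there. By (2) and Lemma 7, the flip changes the transcript law by at most $C\sqrt{D\mathcal I^*\,\mathbb E_\omega n_j}$ in total variation. The average over $j$ is at most $C\sqrt{n\mathcal I^*}$.

Suppose this is at most $1/10$. Pairing $\omega$ with its flips, as in Assouad's argument, shows that any estimate of a uniform $\omega$ gets an expected fraction of at least $0.45$ of its bits wrong.

Estimate $\omega_j$ by the alternative closer to $\hat g$ in $L^1$ on cube $j$. A wrong bit implies an error of at least $\eta r\|\Phi\|_1/(2m)$ on that cube. If $r\ge20\epsilon/(\eta\|\Phi\|_1)$, success leaves at most a tenth of the bits wrong. The expected fraction is then at most $\frac23\cdot\frac1{10}+\frac13=0.4$, a contradiction. ∎

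### B.2 Learners that do not know the profile

*Proof of Theorem 4 and its part of Theorem 6.* We construct a profile $F^\circ$ with no high steps, and a random sharper profile $F'$ that is hard to distinguish from it. Both equal $F$ outside the interiors of the shells. We first define their scores $a^\circ$ and $a'$.

**Choosing a cutoff.** Fix a shell and write $V,Z,W$ for its quantities. Let $J_1$ attain the minimum defining $W$; it is $0$ or a value of $Z$. Let $J_2$ be the least number with $\Pr(Z>J_2)\le1/4$, and put $J=\max(J_1,J_2)\in(0,V]$.

If $J_2>J_1$, then $J_2^2/4\le\mathbb E[Z^2\mathbf 1[Z>J_1]]\le W$. In either case,
$$J^2\le4DW,\qquad \mathbb E[Z^2\mathbf 1[Z>J]]\le W,\qquad \Pr(Z>J)\le\tfrac14.\tag{3}$$
Steps of height at most $J$ account for at least $3V/4$, and there are at most $s/r$ of them. Hence $Vr/s\le4J/3$.

**The profile with no high steps.** Put $m=\lfloor V/J\rfloor$ and $u=V/m\in[J,2J)$. On the shell, let $a^\circ$ be the right-continuous staircase that starts at $a(s)$ and jumps by $u$ at each point $s+is/m$, for $1\le i\le m$. Its steps at scale $r$ have height at most $Vr/s+u\le4J$.

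The terms $B$ and $U$ are unchanged. Applying (3) in every shell gives
$$\mathcal I^*_{F^\circ}(r)\le64\,\mathcal I(r).\tag{4}$$

**Hiding the high steps.** Let $H_1,\dots,H_k$ be the heights exceeding $J$ among the original steps of the shell. Put $m_i=\lceil H_i/u\rceil$. Then $H_i\le m_iu\le3H_i$, so $\sum_im_i\le3m/4$ by (3).

Among the $m$ jumps of $a^\circ$, mark adjacent blocks of $m_1,\dots,m_k$ consecutive jumps. Choose their common offset uniformly among all offsets that fit. There are at least $m/4$ choices. Obtain $a'$ by merging each block into a single jump at its last position.

Every nonzero step of $a'$ has height at least $J$, and block $i$ gives a jump of at least $H_i$. Therefore $\Pr(Z'\ge z)\ge\Pr(Z\ge z)$ for every $z$.

Fix a distance $t$ in the shell. Block $i$ changes the score at $t$ only if it contains the last jump of $a^\circ$ at or before $t$. This has probability at most $4m_i/m\le12H_i/V$, and the change is at most $3H_i$. Consequently,
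$$\mathbb E\,(a'(t)-a^\circ(t))^2\le108\sum_i\frac{H_i^3}V\le108\,\mathcal I(r).\tag{5}$$

**Realizing the scores.** In the bounded model, keep $\beta$ and use the response probabilities $\sin^2a'$ and $\sin^2a^\circ$.

In the exact model, consider the segment from $(f(s),\beta(s))$ to $(f(2s),\beta(2s))$. The score is continuous and nondecreasing along it. For $s<t<2s$, use the first point of the segment that has the required score.

In both models this gives valid profiles, and $F'$ is sharper than $F$. For a common boundary, and a common advantage function in the bounded model, Lemma 6 bounds the Hellinger distance between their responses by $3|a'(t)-a^\circ(t)|$.

**Conclusion.** Suppose $\Lambda(\epsilon,1/4,\mathcal A,F')\le n$ for every $F'$ just constructed, and truncate $\mathcal A$ after $n$ queries. Take any instance in $\mathcal P(F^\circ)$. Replace its profile by the random $F'$, keeping its boundary and, in the bounded model, its advantage function.

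Queries made against the original instance are independent of $F'$. By (5) and Lemma 7, the replacement changes the transcript law by at most $C\sqrt{n\mathcal I(r)}$ on average.

If this bound exceeds $1/12$, then $n\ge c/\mathcal I(r)$. Otherwise $\mathcal A$ succeeds with probability at least $2/3$ throughout $\mathcal P(F^\circ)$. Since $F^\circ=F$ on $[0,r]$, statement $(\ast)$ applies to $F^\circ$. Together with (4), it again gives $n\ge c/\mathcal I(r)$. ∎

### B.3 The price of adaptation

*Proof of Theorems 5 and 8.* The inequalities between $\Gamma$ and $\Gamma^*$ follow from Lemma 9. The upper bound in Theorem 8 follows by applying, in order, Theorem 7, Lemma 9, Lemma 10 a constant number of times, and Theorem 3 or 6.

For the converse, let $\kappa<1$. Take the least dyadic $r$ allowed in Theorem 4 or 6, so that $r=\Theta(\epsilon)$. Put $y=(r^2/D(r))^{1/3}$. Then $r\le y\le1/8$. Choose a profile $F_0$, with $\rho=1/4$, such that
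$$a(t)-a(0)=\begin{cases}0,&t\le1/8,\\ t-1/8,&1/8<t<1/4,\\ 1/8+y,&t\ge1/4.\end{cases}$$
In the bounded model take $a(0)=1$ and $\beta(t)=\min(t,1)$. In the exact model take $f\equiv1$ and $\beta(0)=0$. This is possible because the score can then rise by as much as $1/3$.

We have $U(r)=0$ and $B(r)\le r^2$. The only shell is $[1/8,1/4]$. Its steps have height $r$, except for one of height $r+y\le2y$. Taking $J=r$ gives
$$W_{1/8}(r)\le\frac{r^2}D+8(2y)^3=\frac{65r^2}D.$$
So for every $\mathcal A$, some $F$ sharper than $F_0$ has $\Lambda(\epsilon,1/4,\mathcal A,F)\ge c\,r^{-2-\kappa}$.

The score of $F$ is constant on $[0,1/8]$, so Condition 3 holds with $\lambda=1$. Moreover, $F$ has a step of height at least $y$ in $[1/8,1/4]$. At every dyadic scale $r'\le1/8$, it therefore has $\Delta(r')\ge y\min(1,r'/r)$. Theorem 7 gives
$$\Lambda^*(\epsilon,F)=\tilde O(D(r)/y^2)=\tilde O\big(\epsilon^{-(4+5\kappa)/3}\big).\qquad∎$$

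## C Technical lemmas

### C.1 Concentration bounds

**Lemma 5.** If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then $\Pr(|\varphi(\hat p)-\varphi(p)|>J)\le2e^{-nJ^2}$.

*Proof.* By Jensen's inequality,
$$\mathrm{KL}(p'\|p)\ge-2\ln\Big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Big)=-2\ln\cos(\varphi(p')-\varphi(p)).$$
This is at least $(\varphi(p')-\varphi(p))^2$. Apply Chernoff's bound to each tail. ∎

### C.2 Distances between distributions

**Lemma 6.** Fix the true label, and let $P_{q,b}$ be the response law with parameters $q,b\in[0,1]$.

(a) $|\mu|$ is nondecreasing in $q$ and $b$, and $b\sqrt{q/2}\le|\mu|\le b\sqrt q$.

(b) $h(P_{q,b},P_{q,0})\le b\sqrt q$ and $h(P_{q,b},P_{q',b})\le|\varphi(q)-\varphi(q')|$.

(c) If $q\le q'$ and $b\le b'$, then $h(P_{q,b},P_{q',b'})\le\varphi(q')-\varphi(q)+|\mu'|-|\mu|$.

*Proof.* Write $\alpha=\varphi(q)$ and $b=\cos2\psi$, with $0\le\psi\le\pi/4$. The vector of square roots of the response probabilities is
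$$(\cos\alpha,\ \sin\alpha\cos\psi,\ \sin\alpha\sin\psi).$$
Thus $|\mu|=\sin\alpha\,(\cos\psi-\sin\psi)=b\sqrt q/(\cos\psi+\sin\psi)$, which gives (a).

The first part of (b) follows from $|\sqrt{1\pm b}-1|\le b$. The second holds because the vector has unit speed in $\alpha$.

For (c), changing first $\psi$ and then $\alpha$ gives $h\le(\psi-\psi')\sin\alpha+\alpha'-\alpha$. The derivative of $\cos\psi-\sin\psi$ is at most $-1$, so $|\mu'|-|\mu|\ge(\psi-\psi')\sin\alpha$. ∎

The next lemma is a form of the Hellinger chain rule [8]. We include a direct proof.

**Lemma 7.** Let $P$ and $Q$ be the transcript laws of an algorithm making at most $n$ queries against two labelers. Let $h_i$ be the Hellinger distance between their response laws at the $i$-th query, and put $\sigma=\mathbb E_Q\sum_ih_i^2$. Then $\mathrm{TV}(P,Q)\le7\sqrt\sigma$.

*Proof.* Under $Q$, let $1+u_i$ be the square root of the likelihood ratio of the $i$-th response. Given the past and the query, $u_i$ has mean $-h_i^2/2$ and second moment at most $h_i^2$. By orthogonality of martingale differences, $\mathbb E_Q|\sum_iu_i|\le\sqrt\sigma+\sigma/2$. Also,
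$$\Big(1-\prod_i(1+u_i)^2\Big)_+\le2\Big|\sum_iu_i\Big|+4\sum_iu_i^2.$$
This is immediate if some $u_i<-1/2$. Otherwise it follows from $1-z\le-\ln z$ and $\ln(1+u)\ge u-u^2$. Taking expectations gives $\mathrm{TV}(P,Q)\le2\sqrt\sigma+5\sigma$. This proves the claim for $\sigma\le1$, and the claim is trivial for $\sigma>1$. ∎

### C.3 Other lemmas

**Lemma 8.** Suppose $0\le Z\le2$, $z_0>0$ and $\mathbb E[Z^2\mathbf 1[Z>z_0]]\ge w>0$. Then some dyadic $z\in(z_0/2,2]$ satisfies $z^2\Pr(Z\ge z)\ge w/(4\log_2(8/z_0))$.

*Proof.* We have $Z^2\mathbf 1[Z>z_0]\le\sum_z4z^2\mathbf 1[Z\ge z]$, summing over the dyadic numbers in this range. There are at most $\log_2(8/z_0)$ of them. ∎

**Lemma 9.** We have $r^{\frac23(1-\kappa)_+}\,\mathcal I^*(r)\le\mathcal I(r)\le\mathcal I^*(r)$. If $d=1$, then also $\mathcal I(r)\ge c\,\mathcal I^*(r)^{3/2}$.

*Proof.* Taking $J=\Delta$ gives $W_s\le\Delta^2/D$, and hence the upper bound.

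Suppose $\Delta>0$, and consider a shell containing a highest step. Separating the cases $J\ge\Delta$ and $J<\Delta$ gives
$$W_s\ge\min\{\Delta^2/D,\ \Delta^3/V_s\}.$$
Since $J^2+\mathbb E[Z_s^2\mathbf 1[Z_s>J]]\ge\mathbb EZ_s^2$ and $D\ge1$, the power mean inequality also gives
$$W_s\ge\frac{\mathbb EZ_s^2}D\ge\frac{(V_sr/s)^2}D\ge\frac{V_s^2r^2}D.$$
So either $W_s\ge\Delta^2/D$, or
$$W_s\ge\Big(\frac{\Delta^3}{V_s}\Big)^{2/3}\Big(\frac{V_s^2r^2}D\Big)^{1/3}=\frac{\Delta^2}D\,r^{\frac23(1-\kappa)}.$$
This proves the lower bound. For $d=1$, we have $\mathcal I\ge B+U+\Delta^3/2$, and $B$ and $U$ are bounded. The last assertion follows. ∎

**Lemma 10.** In the exact model, and in the bounded model when $\beta(2t)\le C_0\beta(t)$ for all $t$,
$$\mathcal I(r/2)\ge c\,\mathcal I(r),\qquad \mathcal I^*(r/2)\ge c\,\mathcal I^*(r).$$

*Proof.* Put $V=a(r)-a(r/2)$. If $V>0$, then $[r/2,r]$ is a shell with one step at scale $r/2$. So both left sides are at least $V^2/D(r/2)$, and $D(r/2)=2^\kappa D(r)$.

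Splitting the integral at $r/2$ gives $U(r)\le U(r/2)+\frac32V^2$. In the bounded model, $\sqrt{B(r)}\le C_0\sqrt{B(r/2)}+V$. In the exact model, Lemma 6(a) gives $\sqrt{B(r)/2}\le\sqrt{B(r/2)}+3V$.

Finally, each step at scale $r$ splits into two, one of which has at least half its height. Thus $\Delta(r/2)\ge\Delta(r)/2$. Writing $Z'_s$ for the variable at scale $r/2$, we also get
$$\mathbb E\big[(Z'_s)^2\,\mathbf 1[Z'_s>J]\big]\ge\tfrac18\,\mathbb E\big[Z_s^2\,\mathbf 1[Z_s>2J]\big].$$
Hence $W_s(r/2)\ge cW_s(r)$. Adding these estimates proves the lemma. ∎
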